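\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{Sharp Bounds on the Number of Hits per Facet\\ for Ray-Based Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ray-based classification describes a convex polytope by its \emph{fingerprint}, the list of distances at which a fixed set of rays leaves it. A fingerprint does not record which ray met which facet, so two polytopes can share one even when every facet is hit repeatedly. This was observed for polygons by Weber \emph{et al.} (arXiv:2103.09577). We determine, in every dimension $N$, how many hits per facet remove the ambiguity. For rays in general position the answer is three in the plane and seven in $\R^3$, and no number suffices for $N\ge4$. For generic rays and $N\ge3$ the answer is $2N$, and the transition is abrupt. With $2N$ hits per facet, a simple algorithm recovers every polytope, in polynomial time for fixed $N$. With $2N-1$ hits, $M$ random rays give the same fingerprint to $2^{\Theta(M)}$ polytopes with high probability, and reconstruction from generic rays is NP-hard under randomized reductions.
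\end{abstract}

\section*{Introduction}

When measurements are expensive, a shape must often be recognized from a few points of its boundary. The \emph{ray-based classification} (RBC) framework, developed for tuning quantum dot devices \cite{Z20,Z21}, obtains such points by sending a fixed set of rays from an observation point inside a convex polytope.

Weber, Kalantre, McJunkin, Taylor and Zwolak \cite{W} bounded the number of rays needed to hit every facet of a polytope in $\R^N$ at least $N$ times. This is enough to fix each facet's hyperplane, provided one knows which points belong together. The measurement does not supply that information, and they noticed the consequence in the plane. If every edge of a polygon is hit twice, pairing the points in the other way can produce a second, ``dual'' polygon. A third hit removes the ambiguity.

What replaces the number three in higher dimensions appears not to have been asked. The planar argument gives no hint. It rests on the fact that one of three collinear points lies between the other two, whereas a facet of dimension two or more can hold any number of points in convex position.

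In this paper we answer the question, both for rays in general position and for generic rays. We also give an explicit reconstruction algorithm, a task that \cite{W} leaves to a neural network. It needs no bound on diameters, facet sizes or dihedral angles, and it works with the smallest number of hits that guarantees uniqueness.

\section*{Related Work}

Exact reconstruction of polytopes has mostly been studied for adaptively chosen probes \cite{CY,DEY}. In the quantum dot setting, Krause \emph{et al.} \cite{K} certify a guessed polytope by probing its vertices and a point inside each facet. Dostert and Jochemko \cite{DJ} study uniqueness from fixed support function measurements, which are polar to ray measurements, when the normal fan is known. Here the rays are fixed and nothing is known about the combinatorics of the polytope.

Without convexity, our problem is to identify $n$ linear functions from unlabeled evaluations. The conditions of Hennig \cite{H} and of Mu \emph{et al.} \cite{Mu} ask for a number of samples per function that grows linearly with $n$. The case $N\ge4$ of Theorem~\ref{thm:gp}(a) is the pigeonhole argument behind such conditions. We show that it is sharp even for convex polytopes, but that the dependence on $n$ disappears in $\R^3$, and for generic rays in every dimension. Thresholds near $2N$ are familiar from the recovery of a single vector, in real phase retrieval \cite{BCE} and unlabeled sensing \cite{UHV}.

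Our main tool for generic rays is the picture theorem of scene analysis, due to Whiteley \cite{Wh} following work of Sugihara \cite{Su}. It appears as Lemma~\ref{lem:picture}, with a short proof. Encoding two indistinguishable objects by a bipartite graph, and showing that the graph is overconstrained, is also the strategy used for discrete X-rays in \cite{MPS,LS}. Our algorithm is a relative of the peeling decoder for erasure codes \cite{LMSS}. Our examples use the neighborliness of cyclic polytopes \cite{G}, and our hardness proof passes from planar graphs to polytopes by Steinitz's theorem, as do Das and Goodrich \cite{DG}.

\section*{Problem Formulation}

The observation point is the origin, and all polytopes to be identified are bounded, convex, and contain it in their interior. The rays are given by a list $V=(v_1,\dots,v_M)$ of nonzero vectors in $\R^N$, $N\ge2$, whose lengths play no role. Following \cite{W}, the \emph{fingerprint} of $P$ is the vector $t=(t_1,\dots,t_M)$ of positive numbers with $t_iv_i\in\partial P$.

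\begin{definition}
A polytope is \textbf{$k$-sampled} if the relative interior of each facet is hit by at least $k$ rays. Two different $k$-sampled polytopes with the same fingerprint are \textbf{$k$-twins}.
\end{definition}

Rays that hit lower-dimensional faces are allowed, but are not counted.

\begin{problem}[The ambiguity problem]\label{prob:amb}
Find the least $k$ for which there are no $k$-twins.
\end{problem}

\begin{problem}[The reconstruction problem]\label{prob:rec}
Given $V$ and the fingerprint of a $k$-sampled polytope, compute a $k$-sampled polytope with that fingerprint.
\end{problem}

It is convenient to work with polar data. Write $P=\{x:\ip{a}{x}\le1\text{ for all }a\in A\}$, with one \emph{facet vector} $a\in A$ for each facet. Then
\[
y_i:=1/t_i=\max_{a\in A}\ip{a}{v_i}.
\]
We say that $v$ \emph{exposes} the subset of a finite set on which $\ip{\cdot}{v}$ is largest. Ray $i$ hits the relative interior of the facet of $a$ exactly when $v_i$ exposes $a$ alone in $A$. We then call it a \emph{private ray} of $a$.

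Conversely, suppose that $0$ is interior to $\conv A$ and that each point of $A$ is exposed alone by at least $k\ge1$ rays. Then $A$ is the set of facet vectors of a $k$-sampled polytope. Translation does not change what is exposed. So, to construct $k$-twins, it is enough to find two different sets that have this exposure property, have the same maxima on $V$, and whose convex hulls have a common interior point.

The answer to Problem~\ref{prob:amb} depends on how degenerate the rays may be. For a list $S_1,\dots,S_m$ of subsets of $[M]=\{1,\dots,M\}$, consider the homogeneous linear system
\begin{equation}\label{eq:sys}
\ip{p_j}{v_i}-y_i=0\qquad(j\in[m],\ i\in S_j)
\end{equation}
in unknowns $p_1,\dots,p_m\in\R^N$ and $y\in\R^M$.

\begin{definition}
The list $V$ is in \textbf{general position} if any $N$ of its vectors are linearly independent. It is \textbf{generic} if, in addition, each system \eqref{eq:sys} with $m\le M^N$ has the largest rank that it attains for any choice of $V$.
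\end{definition}

Genericity is an open condition and is unaffected by rescaling the $v_i$. It is implied by the nonvanishing of finitely many nonzero polynomials, namely the $N\times N$ determinants and one minor for each system. Independent uniformly random rays are therefore generic with probability one.

\section*{Main Results}

The table gives the least $k$ that excludes $k$-twins for all lists of rays of the stated kind. The first row is Theorem~\ref{thm:gp}, and the second, for $N\ge3$, is Theorem~\ref{thm:gen}.
\begin{center}
\begin{tabular}{l|ccc}
 & $N=2$ & $N=3$ & $N\ge4$\\ \hline
general position & 3 & 7 & none\\
generic & 3 & 6 & $2N$
\end{tabular}
\end{center}
Theorems~\ref{thm:random} and~\ref{thm:hard} describe what happens one hit below the generic threshold. All the upper bounds come from one algorithm, so we begin with it.

\subsection*{\emph{The Peeling Algorithm}}

Let $V$ be in general position, let $k\ge N$, and fix a fingerprint. Call $b\in\R^N$ \emph{supporting} if $\ip{b}{v_i}\le y_i$ for all $i$, and call the rays with equality its \emph{contacts}. Common contacts of $a$ and $b$ are orthogonal to $a-b$, so
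\begin{equation}\label{eq:share}
\text{distinct supporting vectors share at most $N-1$ contacts.}
\end{equation}
A \emph{candidate} is a supporting vector with at least $k$ contacts. There are at most $\binom MN$ candidates, and they can be listed by solving $N\times N$ linear systems.

The algorithm keeps a set $R$ of unexplained rays, initially $[M]$. A candidate is \emph{live} if it has at least $k$ contacts in $R$. The following step is repeated as long as possible.
\begin{quote}
If some ray in $R$ is a contact of exactly one live candidate, accept that candidate and remove its contacts from $R$.
\end{quote}
The algorithm \emph{finishes} if $R$ becomes empty, and otherwise it \emph{stalls}. For fixed $N$ it runs in polynomial time.

\begin{lemma}[Properties of the peeling algorithm]\label{lem:peel}
Suppose the input is the fingerprint of a $k$-sampled polytope $P$ with facet vectors $A$.
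\begin{itemize}
\item[(i)] At every stage, all accepted vectors lie in $A$. Every other element of $A$ has all its private rays in $R$, and so is live.
\item[(ii)] If the algorithm finishes, the accepted set is $A$, and $P$ has no $k$-twin.
\item[(iii)] If it stalls, every ray in $R$ is a contact of at least two live candidates, at least one of them in $A$.
\end{itemize}
\end{lemma}

\begin{proof}
Claim (i) holds initially. While it holds, each ray in $R$ is a contact of an unaccepted, hence live, element of $A$. The next accepted vector therefore lies in $A$, and removing its contacts removes no private ray of another element of $A$. This proves (i) and (iii). If $R$ is empty, then by (i) all of $A$ has been accepted. The same applies to any $k$-sampled polytope with this fingerprint, which gives (ii).
\end{proof}

\subsection*{\emph{The Ambiguity Problem for Rays in General Position}}

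The following configurations underlie our twins.

\begin{lemma}[Model configurations]\label{lem:model}
Let $N=3$, $n=4$ and $G$ be the graph of the cube, or let $N\ge4$, $n\ge N+1$ and $G=K_{n,n}$. The two sides of $G$ can be placed as disjoint $n$-point sets $A,B\subset\R^N$ so that $\conv A$ and $\conv B$ have a common interior point, and each edge of $G$ is exposed in $A\cup B$ by a vector with positive last coordinate. These properties survive small perturbations of the points.
\end{lemma}

\begin{proof}
For $N=3$ take the tetrahedra
\[
A=\{(\pm1,0,0),(0,\pm2,-1)\},\qquad B=\{(0,\pm1,0),(\pm2,0,-1)\},
\]
which have the same centroid. The twelve vectors $(\pm\frac12,\pm\frac12,1)$, $(\pm2,\pm2,1)$, $(\pm1,0,1)$ and $(0,\pm1,1)$ expose the twelve edges of a cube graph between $A$ and $B$.

For $N\ge4$ take the points $-(z,z^2,\dots,z^N)$, $z=1,\dots,2n$, with odd $z$ in $A$ and even $z$ in $B$. If $z^{N-4}(z-r)^2(z-s)^2=\sum_j w_jz^j$, then $(w_1,\dots,w_N)$ exposes the pair $\{r,s\}$, and $w_N=1$. Both hulls are full-dimensional. If their interiors were disjoint, a separating hyperplane would give a nonzero polynomial $f$ of degree at most $N$ with $(-1)^zf(z)\ge0$ for $z=1,\dots,N+2$. Since $\sum_{z=1}^{N+2}(-1)^z\binom{N+1}{z-1}f(z)=0$, it would have $N+2$ roots, which is impossible.

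After a small perturbation, project each exposing vector onto the orthogonal complement of its perturbed edge. The strict inequalities persist, and so does the common interior point.
\end{proof}

\begin{theorem}[Rays in general position]\label{thm:gp}
Let $k=3$ if $N=2$, $k=7$ if $N=3$, and $k=(N-1)n+1$ if $N\ge4$.
\begin{itemize}
\item[(a)] If $V$ is in general position and $P$ is a $k$-sampled polytope with $n$ facets, then peeling recovers $P$, and $P$ has no $k$-twin. Moreover, every other polytope with the same fingerprint has more than $n$ facets.
\item[(b)] There are rays in general position that admit $(k-1)$-twins. The twins can be triangles if $N=2$, tetrahedra if $N=3$, and polytopes with $n$ facets each if $N\ge4$ and $n\ge N+1$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $A$ be the set of facet vectors of $P$, and $B$ that of any other polytope with the same fingerprint. We must show that peeling does not stall and that $|B|>|A|$.

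Let $N=2$. Of three points sampled on the edge of $a$, one lies between the other two. A supporting vector in contact with the middle ray is in contact with all three, so it equals $a$. Hence there is no stall, and $A\subsetneq B$.

Let $N\ge4$. By \eqref{eq:share}, a supporting vector outside $A$ has at most $(N-1)n$ contacts. So all candidates lie in $A$, and private rays prevent a stall. If $|B|\le n$, then each $a\in A$ shares $N$ contacts with some $b\in B$, and so $a=b$. This gives $A=B$, a contradiction.

Let $N=3$. Suppose we are given a finite set $B'$ of supporting vectors outside $A$, a set $R$ of rays, and for each $i\in R$ an element $a(i)\in A$ with contact $i$. Put $K=\conv(A\cup B')$. Form a simple bipartite graph by joining each $a(i)$ to every vertex of $K$ in $B'$ that has contact $i$.

This graph is planar. Indeed, the face $F_i$ of $K$ exposed by $v_i$ consists of the points of $K$ with contact $i$. A point of $K$ with three contacts is thus a vertex, and in particular $a(i)$ is one. The graph edges contributed by ray $i$ are edges of $K$ or diagonals of a two-dimensional $F_i$, all starting at $a(i)$. No two rays expose the same two-dimensional face, so the graph is drawn on $\partial K$ without crossings. If it has $\nu\ge3$ vertices, it therefore has at most $2\nu-4$ edges. Also, by \eqref{eq:share}, each edge is contributed by at most two rays.

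If peeling stalls, take $R$ to be the unexplained rays and $B'$ the live candidates outside $A$, and choose each $a(i)$ live. By Lemma~\ref{lem:peel}, every private ray of a live $a\in A$ contributes an edge at $a$. Every contact in $R$ of a vector $b\in B'$ contributes an edge at $b$. So all degrees are at least $\lceil7/2\rceil=4$, and there are at least $2\nu$ edges, a contradiction.

For the facet count we may assume that $A'=A\setminus B$ is nonempty. Take $B'=B\setminus A$, and let $R$ consist of the private rays of the elements of $A'$. For $i\in R$, the face $F_i$ contains a point of $B'$ and no point of $A$ except $a(i)$. It therefore has a vertex in $B'$. So every element of $A'$ has degree at least four, and $4|A'|\le2(|A'|+|B'|)-4$. Thus $|B'|>|A'|$.

(b) For $N=2$ we use the ambiguity found in \cite{W}. Take any hexagon close to a regular one centered at the origin, send rays through its vertices, and extend alternate sides to two triangles. The rays can even be generic.

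For $N\ge3$, perturb the configuration of Lemma~\ref{lem:model} so that no two edges of $G$ are parallel. The vectors exposing an edge $ab$ form a nonempty relatively open subset of the hyperplane $(a-b)^\perp$, and these hyperplanes are distinct. Choose $N-1$ such vectors for each edge, one at a time. Each new vector is to avoid the hyperplanes of the other edges and every span of at most $N-1$ earlier vectors. This is possible because at most $N-2$ earlier vectors lie in $(a-b)^\perp$, so no such span contains it.

The resulting list is in general position, and $A$ and $B$ have the same maxima on it. Within its own set, each point is exposed alone by $N-1$ rays for each incident edge. This makes $6$ rays if $N=3$ and $(N-1)n$ rays if $N\ge4$.
\end{proof}

\subsection*{\emph{The Ambiguity Problem for Generic Rays}}

A system \eqref{eq:sys} can equally be described by the sets $e_i=\{j:i\in S_j\}$. For $U\subseteq[m]$ put
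\[
\omega(U)=\sum_{i=1}^M\max\big(|e_i\cap U|-1,\,0\big).
\]
This is the number of equations imposed on $(p_j)_{j\in U}$ once $y$ is eliminated. We say that the list $(e_i)$ is \emph{sparse} if
\begin{equation}\label{eq:sparse}
\omega(U)\le N|U|-N-1\qquad\text{whenever }|U|\ge2.
\end{equation}

\begin{lemma}[Picture theorem, Whiteley \cite{Wh}]\label{lem:picture}
Let $V$ be generic and $m\le M^N$.
\begin{itemize}
\item[(i)] If \eqref{eq:sys} has a solution with $p_1,\dots,p_m$ distinct, then its equations are linearly independent. If also $m\ge2$, then $\omega([m])\le Nm-N-1$.
\item[(ii)] If $(e_i)$ is sparse, then such a solution exists.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A dependence among the equations is an array $\lambda_{ij}$, vanishing unless $i\in S_j$, with
\begin{equation}\label{eq:dep}
\sum_j\lambda_{ij}=0\ \text{ for all } i,\qquad \sum_i\lambda_{ij}v_i=0\ \text{ for all } j.
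\end{equation}
The rank is constant near $V$. So if $V$ moves with arbitrary velocities $\dot v_i$, the given solution extends to a smooth family of solutions. Differentiate \eqref{eq:sys}, multiply by $\lambda_{ij}$ and sum. By \eqref{eq:dep} the terms in $\dot p_j$ and $\dot y_i$ cancel, leaving $\sum_{i,j}\lambda_{ij}\ip{p_j}{\dot v_i}=0$. Hence $\sum_j\lambda_{ij}p_j=0$ for every $i$.

It follows that whenever $\lambda_{ij}$ satisfies \eqref{eq:dep}, so does $\lambda_{ij}f(p_j)$ for every linear function $f$. By iteration this holds for every polynomial $f$. Choose $f$ equal to $1$ at $p_{j_0}$ and $0$ at the other points. The first equation of \eqref{eq:dep} then gives $\lambda_{ij_0}=0$. So the equations are independent.

Let $L$ be the space of all $p$ that extend to a solution. In general $\dim L\ge Nm-\omega([m])$, with equality when the equations are independent. The space $L$ contains the $N$-dimensional space $p_1=\dots=p_m$, and for $m\ge2$ the given solution lies outside it. This proves the inequality.

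(ii) Choose $p\in L$ such that $p_j=p_{j'}$ only if this equality holds throughout $L$. Let $U_1,\dots,U_s$ be the classes of equal points. Merging the sets $S_j$ within each class gives a system with the same space $L$, with a solution in distinct points, and with count $\omega([m])-\sum_r\omega(U_r)$. By (i),
\[
Ns-\omega([m])+\sum_r\omega(U_r)=\dim L\ge Nm-\omega([m]).
\]
So $\sum_r\omega(U_r)\ge\sum_rN(|U_r|-1)$, and \eqref{eq:sparse} forces every class to be a singleton.
\end{proof}

The picture theorem says nothing about convexity. To obtain convex examples, we start from special rays and move them to generic ones. Say that $(p,V)$ \emph{realizes} a list $(e_i)$ of nonempty sets if the $p_j$ are distinct, and each $\{p_j:j\in e_i\}$ is affinely independent and is the set exposed by $v_i$ in $\{p_1,\dots,p_m\}$.

Let the columns of $D_i$ be the differences between one point of $\{p_j:j\in e_i\}$ and the others, and let $H_i=D_i^{\mathsf T}D_i$. Define a polynomial map $V=\psi(p,w)$ by
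\[
v_i=\det(H_i)\,w_i-D_i\adj(H_i)D_i^{\mathsf T}w_i,
\]
with $v_i=w_i$ if $|e_i|=1$. The vector $v_i$ is orthogonal to the columns of $D_i$, and it equals $\det(H_i)w_i$ if $w_i$ is already orthogonal to them.

\begin{lemma}[Convex realization by generic rays]\label{lem:real}
Let $N\ge3$ and $m\le M^N$. Let $(e_i)$ be a sparse list of sets of size one, two or three, in which the triples are pairwise disjoint. Suppose $(p^0,w^0)$ realizes it.
\begin{itemize}
\item[(i)] For all $(p,w)$ near $(p^0,w^0)$, the pair $(p,\psi(p,w))$ is a realization.
\item[(ii)] Every nonzero polynomial in $V$ remains nonzero after composition with $\psi$. In particular, $\psi(p,w)$ is generic for almost all $(p,w)$.
\item[(iii)] If $(p,V)$ is a realization with $V$ generic, then every $V'$ near $V$ has a realization $(p',V')$ with $p'$ near $p$.
\end{itemize}
\end{lemma}

\begin{proof}
Claim (i) holds by continuity. In (iii) the equations \eqref{eq:sys} are independent, so the solution extends continuously to nearby $V'$, and the remaining conditions are open.

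For (ii) it is enough to show that the image of $\psi$ contains an open set. By Lemma~\ref{lem:picture}, a generic $V$ has a solution $p$ in distinct points, and the equations are independent. Near $(V,p)$, the pairs $(V',p')$ that solve the system form a manifold $X$ of dimension $NM+Nm-\omega([m])$, and the projection $(V',p')\mapsto V'$ is an open map on $X$.

Requiring $r\ge1$ of the disjoint triples to be collinear removes $r(N-1)$ parameters from $p'$ and frees only $r$ parameters in $V'$. Since $N\ge3$, such pairs form a set of smaller dimension than $X$. So on some nonempty open subset of $X$ no triple is collinear. There $V'=\psi(p',w')$ with $w'_i=v'_i/\det H_i(p')$, and the projection of this subset is the required open set.
\end{proof}

\begin{theorem}[Generic rays]\label{thm:gen}\leavevmode
\begin{itemize}
\item[(a)] If $V$ is generic, then peeling with $k=2N$ recovers every $2N$-sampled polytope $P$, and there are no $2N$-twins. Moreover, every other polytope with the fingerprint of $P$ has more facets than $P$.
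\item[(b)] If $N\ge3$, there is a nonempty open set of lists $V$, each of which admits a pair of simplices that are $(2N-1)$-twins.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Suppose peeling stalls. Let $p_1,\dots,p_m$ be the live candidates, and let $S_j$ be the set of contacts of $p_j$ in $R$. By Lemma~\ref{lem:peel}(iii), $m\ge2$ and every nonempty $e_i$ has at least two elements. Therefore
\[
\omega([m])\ge\tfrac12\sum_i|e_i|=\tfrac12\sum_j|S_j|\ge Nm,
\]
contradicting Lemma~\ref{lem:picture}(i).

For the facet count, define $A'$ and $B'$ as in the last step of the proof of Theorem~\ref{thm:gp}(a), with $A'$ nonempty. Take $2N$ private rays of each $a\in A'$. Assign each of them to $a$ and to one vector of $B'$ of which it is a contact. Lemma~\ref{lem:picture}(i), applied to the vectors used, gives $2N|A'|\le N(|A'|+|B'|)-N-1$. Thus $|B'|>|A'|$.

(b) Take $n=N+1$ in Lemma~\ref{lem:model}. We list the edges of $G$, some of them twice, so as to obtain a sparse $(2N-1)$-regular multigraph.

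If $N=3$, double the edges of two opposite $4$-cycles of the cube. Sets of $2,3,4,5,6$ vertices of the cube span at most $1,2,4,5,7$ edges. So for $|U|=2,\dots,8$ we have $\omega(U)\le2,4,8,10,14,15,20$ respectively, and each value is at most $3|U|-4$.

If $N\ge4$, double $N-2$ disjoint perfect matchings of $K_{N+1,N+1}$. If $U$ lies in one side, then $\omega(U)=0$. Otherwise every vertex outside $U$ has an edge into $U$, so
\[
2\omega(U)\le(2N-1)|U|-(2N+2-|U|),
\]
which is \eqref{eq:sparse}.

Lemma~\ref{lem:real} now gives an open set of lists $V$, each with a realization $A\cup B$ close to the model. Every ray exposes one point of $A$ together with one point of $B$, every point is exposed $2N-1$ times, and the two hulls have a common interior point. This gives the twins. We note for later use that all the rays can be taken with positive last coordinate.
\end{proof}

\subsection*{\emph{Random Rays Below the Threshold}}

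One might hope that the open set in Theorem~\ref{thm:gen}(b) is too small to matter. In fact, a large random set of rays contains many small copies of it, and the corresponding choices can be made independently.

\begin{theorem}[Exponential ambiguity]\label{thm:random}
For each $N\ge3$ there is $c>0$ such that the following holds for all large $M$. Choose $M$ rays independently and uniformly from $\mathbb S^{N-1}$. With probability at least $1-e^{-cM}$, some fingerprint is shared by at least $2^{cM}$ different $(2N-1)$-sampled polytopes. With probability one, no fingerprint is shared by more than $2^{M/(N-1)}$ of them.
\end{theorem}

\begin{proof}
For the upper bound, let $V$ be generic and suppose a fingerprint has $m\ge2$ candidates for $k=2N-1$. Lemma~\ref{lem:picture}(i) gives $(2N-1)m-M\le\omega([m])<Nm$, so $m<M/(N-1)$. Each polytope is determined by a set of candidates.

For the lower bound, we first confine the twins of Theorem~\ref{thm:gen}(b) to a cone. Write vectors as $(\xi,s)\in\R^{N-1}\times\R$, and scale the rays to the form $(\xi_i,1)$. Apply $(\xi,s)\mapsto(\varepsilon\xi,s)$ to the rays and the inverse map to $A\cup B$, and then shrink $A\cup B$. In this way we arrange that $\|\xi_i\|_\infty<\frac14$, and that $\|p\|_1<\frac14$ for all $p\in A\cup B$. By Lemma~\ref{lem:real}(iii), such sets $A$ and $B$ exist for every choice of points $\xi_i$ in certain disjoint open sets $O_i\subset(-\frac14,\frac14)^{N-1}$.

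Let $C$ consist of the points $(\pm u_j,-\frac12)$, where $u_1,\dots,u_{N-1}$ are the coordinate vectors. The maximum of $\ip{\cdot}{(\xi,s)}$ over $C$ is $\|\xi\|_\infty-s/2$, while $|\ip{p}{v}|<\frac14\|v\|_\infty$ for $p\in A\cup B$ and $v\ne0$. This has three consequences.
\begin{enumerate}
\item On the rays $(\xi_i,1)$ the maximum over $C$ is below $-\frac14$, so adding $C$ does not change what they expose.
\item For $\xi$ near $\pm\frac78u_j$, the ray $(\xi,1)$ exposes $(\pm u_j,-\frac12)$ alone in $A\cup B\cup C$.
\item For $v\ne0$ outside the cone $\{\|\xi\|_\infty<s\}$, the maximum over $C$ is at least $\frac12\|v\|_\infty$, and so exceeds the maximum over $A\cup B$.
\end{enumerate}
Add $2N-1$ small open sets near each point $\pm\frac78u_j$. We obtain disjoint open sets $O_1,\dots,O_r\subset(-1,1)^{N-1}$ that depend only on $N$.

Next we find many copies of this pattern. Put $\delta=M^{-1/(N-1)}$, and call the points of $[0,1]^{N-1}\cap4N\delta\,\mathbb Z^{N-1}$ \emph{centers}. There are at least $M/(4N)^{N-1}$ of them. The \emph{cell} of a center $z$ consists of the rays through points $(x,1)$ with $\|x-z\|_\infty<\delta$. Call $z$ \emph{good} if its cell contains exactly $r$ of the random rays, one with $x\in z+\delta O_i$ for each $i$.

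In the coordinate $x$, the uniform measure has a density bounded above and below on $[-1,2]^{N-1}$. So there are constants $c_1,c_2,c_3>0$, depending only on $N$, such that for large $M$ each center is good with probability at least
\[
M(M-1)\cdots(M-r+1)\,(c_1/M)^r(1-c_2/M)^{M-r}\ge c_3.
\]
Changing one ray changes the number $g$ of good centers by at most two. The bounded differences inequality \cite{McD} gives $\Pr(g\le\mathbb Eg-\tau)\le e^{-\tau^2/(2M)}$. For a suitable $c>0$ we thus have $g\ge cM\ge2$ with probability at least $1-e^{-cM}$.

Finally we join the copies along the tangent planes of a paraboloid. For each good $z$, take sets $A$ and $B$ that fit the points $(x-z)/\delta$ of its cell. For $p\in A\cup B\cup C$ define $p^z\in\R^N$ by
\[
\ip{p^z}{(x,s)}=2\ip{z}{x}-|z|^2s+\delta^2\big\langle p,\big((x-sz)/\delta,\,s\big)\big\rangle,
\]
and call the resulting sets $A^z$, $B^z$ and $C^z$. With $\xi=(x-z)/\delta$,
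\[
\ip{p^z}{(x,1)}=|x|^2+\delta^2\big[-|\xi|^2+\ip{p}{(\xi,1)}\big],\qquad|\ip{p}{(\xi,1)}|\le|\xi|+1.
\]
In the cell of $z$ we have $|\xi|\le N$, and the bracket is at least $-N^2-N-1$. In any other cell we have $|\xi|\ge3N$, and the bracket is at most $-9N^2+3N+1$, which is smaller. So in the cell of a good center, every vector attached to that center exceeds every vector attached to another.

Form a set $W$ by taking, for each good $z$, the set $C^z$ and one of $A^z$ and $B^z$. By items 1 and 2, every point of $W$ is exposed alone by $2N-1$ rays of its own cell, and the $2^g$ choices give different sets. They all have the same maxima on the rays in good cells. By item 3, on every other ray the maximum is attained in the common part $\bigcup_zC^z$.

The set $C^z$ affinely spans the hyperplane $\{q:\ip{q}{(z,1)}=|z|^2-\delta^2/2\}$, and the vectors of any other good center lie off it. So the common part has a full-dimensional convex hull. A single translation now turns the $2^g$ sets $W$ into the facet vectors of $2^g$ polytopes as required.
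\end{proof}

\subsection*{\emph{The Reconstruction Problem Below the Threshold}}

Theorem~\ref{thm:gen} solves Problem~\ref{prob:rec} for generic rays and $k=2N$. To show that one hit fewer makes it intractable, we use three known results.

Planar 3-SAT is NP-complete \cite{Li}. Here each clause has at most three literals, on distinct variables, and the variable--clause incidence graph is planar. Every $3$-connected planar graph with $m$ vertices can be realized in polynomial time as the graph of a convex $3$-polytope with integer coordinates of $O(m)$ bits \cite{RRS}. A nonzero polynomial of degree $D$ vanishes with probability at most $D/q$ at a random point of a grid with $q$ values per coordinate \cite{Sch}.

\begin{theorem}[Hardness of reconstruction]\label{thm:hard}
Fix $N\ge3$. A planar 3-SAT formula can be converted in randomized polynomial time into rational data $(V,t)$ such that, with probability at least $0.9$, both of the following hold:
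\begin{enumerate}
\item $V$ is generic;
\item $t$ is the fingerprint of a $(2N-1)$-sampled polytope if and only if the formula is satisfiable.
\end{enumerate}
Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm solves Problem~\ref{prob:rec} for $k=2N-1$ and all generic rational rays.
\end{theorem}

\begin{proof}
We first construct a list $(e_i)$. Suppose there are $\ell$ clauses. For each variable take a \emph{prism}: two concentric cycles of length $4(\ell+N)$, with corresponding vertices joined by \emph{rungs}. The two color classes of this connected bipartite graph stand for the two literals. For each occurrence of a literal choose a \emph{terminal} of that color on the outer cycle. Choose the terminals distinct, pairwise nonadjacent, and in the cyclic order given by a planar drawing of the formula. Also add $N+1$ isolated vertices, the \emph{anchors}.

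List each cycle edge $N-1$ times, each rung once, the set of terminals of each clause once, and each anchor $2N-1$ times as a singleton. A terminal lies in $2N$ listed sets, and every other vertex in exactly $2N-1$. The number $m$ of vertices satisfies $m+1\le3M+1\le M^N$.

The list is sparse. For a vertex set $U$, let $\alpha$ be the number of anchors in $U$ plus the number of path components that $U$ induces on the cycles. The rungs and clause sets form an acyclic hypergraph, and each of its components meets each cycle at most once. Let $\beta$ be the number of components of its restriction to $U$. Then $\omega(U)=(N-1)(|U|-\alpha)+(|U|-\beta)$, that is,
\[
N|U|-\omega(U)=(N-1)\alpha+\beta.
\]
If $\alpha\ge2$, the right side is at least $2N-1\ge N+1$. If $U$ contains a whole cycle, then $\beta\ge N+1$. In the remaining case with $|U|\ge2$, the set $U$ is a single path, so $\alpha=1$ and $\beta=|U|\ge2$. This proves \eqref{eq:sparse}.

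The list also has a realization. Draw the prisms in place of the variables and join the terminals of each clause to one another, so that each triple bounds a face. Place the anchors outside these faces, and add edges to obtain a triangulation. Realize it as an integer $3$-polytope in $\R^3\subseteq\R^N$, with vertices $p^0_j$. Each $e_i$ is a vertex, edge or triangle of this polytope. It is exposed by the sum $w_i^0$ of integer outer normals of the facets containing it.

We now perturb. Put $V=\psi(p,w)$, and $y_i=\ip{p_j}{v_i}$ for $j\in e_i$. For each set $T$ of $N+1$ rays not contained in any $S_j=\{i:j\in e_i\}$, let $\Delta_T(p,w)$ be the determinant with rows $(v_i,y_i)$, $i\in T$.

We claim that $\Delta_T$ is a nonzero polynomial. Take a realization $(p,V)$ with $V$ generic, as given by Lemma~\ref{lem:real}. If $\Delta_T$ vanishes there, some $b$ satisfies $\ip{b}{v_i}=y_i$ for all $i\in T$. It differs from every $p_j$, because $\ip{p_j}{v_i}<y_i$ for $i\notin S_j$. By Lemma~\ref{lem:picture}(i), the equations for $(S_1,\dots,S_m,T)$ are independent. Keeping $V$ fixed, we can therefore change $(p,b,y)$ slightly so that exactly one equation fails, an equation for $b$. By general position the determinant becomes nonzero. The list $V$ is still of the form $\psi(p,w)$ for the new $p$, with $w_i=v_i/\det H_i$. This proves the claim.

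Let $F(p,w)$ be the product of the $\Delta_T$, the determinant expressing affine independence of the anchors, and the polynomials that guarantee genericity composed with $\psi$. It is nonzero by Lemma~\ref{lem:real}(ii). There are at most $M^N2^{M^{N+1}}$ systems in the definition of genericity, each of polynomial size, so $F$ has degree at most $2^{\mathrm{poly}(M)}$.

The strict inequalities defining a realization are integer polynomials of bounded degree in $(p,w)$. They are positive at the integer point $(p^0,w^0)$, and so remain positive within a distance $2^{-\mathrm{poly}(M)}$ of it. Choose $(p,w)$ at random from a grid in that neighborhood with $2^{\mathrm{poly}(M)}$ values per coordinate. This takes polynomial time and always gives a realization, and $F\ne0$ with probability at least $0.9$.

Suppose $F\ne0$. Keeping $V$ fixed, translate the $p_j$ so that the centroid of the anchors is the origin. This makes all $y_i$ positive and does not change the $\Delta_T$. Output $V$ and $t_i=1/y_i$. Any $N+1$ contacts of a supporting vector lie in a single $S_j$, so by \eqref{eq:share} the only candidates are $p_1,\dots,p_m$.

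A $(2N-1)$-sampled polytope with fingerprint $t$ thus has facet vectors $\{p_j:j\in J\}$ for some set $J$ of vertices. The set $J$ meets every $e_i$, and each $j\in J$ satisfies $e_i\cap J=\{j\}$ for at least $2N-1$ indices $i$. So a non-terminal in $J$ has no prism neighbor in $J$. Every prism edge has a non-terminal end, and hence exactly one end in $J$. Therefore $J$ selects one color class of each prism. Since it meets every clause set, this selection satisfies the formula.

Conversely, given a satisfying assignment, let $J$ consist of the true color classes and the anchors. It has both properties above, and the anchors put the origin in the interior of the convex hull. So it defines a $(2N-1)$-sampled polytope with fingerprint $t$.

The last assertion follows because a proposed solution of Problem~\ref{prob:rec} can be checked in polynomial time.
\end{proof}

\subsection*{\emph{A Classification Example: The Cube and the Octahedron}}

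A polygon and its dual have the same number of edges, so the planar ambiguity does not disturb classification by combinatorial type. In $\R^3$ it does. Choose $r$ values of $s$ in $(0,\frac32)$, and send rays through all signed permutations of $(s,3-s,4)$. These $48r$ points lie in the relative interiors of facets of both the cube $\|x\|_\infty\le4$ and the octahedron $\|x\|_1\le7$. Every square is hit $8r$ times and every triangle $6r$ times, yet the fingerprints agree. So general position cannot be dropped from Theorem~\ref{thm:gp}.

We end with a remark on the order of the quantifiers. Our thresholds concern one set of rays that must serve for all polytopes, as in RBC. If instead $P$ is fixed first and the rays are then drawn at random, $N+1$ hits per facet suffice almost surely. Indeed, among $N+1$ sampled points not all on one facet, the last almost surely avoids the hyperplane through the first $N$, so every candidate is a facet vector.

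Even in this weaker sense $N$ hits do not suffice for $N\ge3$. The multigraph in Theorem~\ref{thm:gen}(b) is regular and bipartite, so it splits into perfect matchings. Keep the rays of $N$ of them. After any small change of these rays and of the first simplex, each facet of the second simplex can be refitted through its $N$ points. The ambiguity thus persists on an open set of rays and simplices. This does not contradict the theorems of \cite{W}. It shows that identification does not follow from their hit count alone, and must use the positions of the hits.

\section*{Conclusions and Outlook}

We have determined how many hits per facet make a fingerprint unambiguous. For rays in general position, planarity gives the value seven in $\R^3$, and neighborly polytopes rule out any bound in higher dimensions. For generic rays and $N\ge3$ the value is $2N$. At that value reconstruction is unique and, in fixed dimension, efficient. One hit below it there can be exponentially many answers, and finding even one is hard.

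Two questions remain. We have shown that $2N-1$ hits fail for an open set of placements and for most large placements, but not for every placement. It would be useful to know whether a carefully designed dense set of rays can do better. Our results also assume exact distances. Generic rays can lie arbitrarily close to the lists of Theorem~\ref{thm:gp}(b), so a guarantee for noisy data will need a quantitative form of genericity.

\end{document}
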